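# A SHARP THRESHOLD AND ERROR BOUNDS FOR THE MODIFIED BIC WITH MANY CHANGE-POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Siegmund (2012) gave a heuristic expansion, with remainder $o_p(m)$, of the log Bayes factor for $T$ independent normal observations of unit variance whose mean changes $m\to\infty$ times. For the model with the correct number of changes, we prove a more accurate expansion under a weaker spacing condition. Suppose that each squared jump, multiplied by the shorter adjacent segment length, is at least $\lambda\to\infty$, where $\lambda\ge c\log(T/m)$ for some $c>8$. Then an explicit criterion has error $O_p(m/\lambda)+o_p(1)$. The constant 8 cannot be lowered. A criterion of the original form, with discrete-time constants, has an additional error $O_p(\sqrt m)$, which is asymptotically normal when the jumps are bounded. Both errors remain $o_p(m)$ if $o(m/\lambda)$ change-points violate the condition. The results cover the g-prior with jumps of any size, and the independence prior with jumps bounded away from zero and infinity.

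**Key words and phrases:** Bayes factor, change-point detection, model selection, random walk, sharp threshold.

## 1. Introduction

Long ordered sequences of measurements, such as DNA copy number profiles, are often described by a piecewise constant mean with many pieces. When the noise variance is known, the standard model takes $y_1,\dots,y_T$ to be independent, with

$$y_t\sim N(\mu_i,1)\quad\text{for }\tau_i<t\le\tau_{i+1},\qquad 0=\tau_0<\tau_1<\dots<\tau_{m+1}=T. \tag{1.1}$$

The likelihood is not smooth in the $\tau_i$, so the approximation of Schwarz (1978) to the Bayes factor does not apply.

Zhang and Siegmund (2007) found a replacement for bounded $m$. Zhang and Siegmund (2012, Proposition 1), cited below as ZS, treated $m\to\infty$ under two priors for the jumps and stated expansions with remainder $o_p(m)$. They assumed that the jumps are bounded away from zero, that all spacings are of larger order than $(\log T)^2$, that the estimated locations are uniformly accurate, and that the log likelihood ratio is of order $T$. They describe their derivation as heuristic, and their constants are those of Brownian motion observed in continuous time.

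Other Schwarz-type criteria for change-points are due to Shen and Ghosh (2011), Hannart and Naveau (2012), and Grønneberg, Hermansen, and Hjort (2026). Du, Kao, and Kou (2016) study segmentation by marginal likelihood. Fearnhead (2006) and Rigaill, Lebarbier, and Robin (2012) give exact recursions for priors that factor over segments. Signal conditions for detection and localization that are optimal up to constants are given by Verzelen et al. (2023). We know of no earlier proof of an expansion with the accuracy stated in ZS when $m$ grows.

We prove such an expansion and improve it in three ways. The standing restrictions are that $m\to\infty$ is the true number of changes and, for the independence prior, that the jumps are bounded away from zero and infinity.

First, the spacing condition becomes "squared jump times spacing is at least $\lambda$," where $\lambda\to\infty$ and $\lambda\ge c\log(T/m)$ with $c>8$. We allow $o(m/\lambda)$ exceptions, and assume nothing further about the estimated locations or the likelihood ratio. Second, when there are no exceptions, the remainder is reduced to $O_p(m/\lambda)+o_p(1)$. This requires a new data-dependent term. For a criterion of the form used in ZS, with bounded jumps, we obtain a central limit theorem for the additional error. Third, the constant 8 is optimal for both priors: below it there are signals for which the error is at least of order $m\log(T/m)$.

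The paper proceeds as follows. Section 2 fixes notation. Section 3 states the expansions and derives the first one from an estimate of a sum over segmentations. Section 4 shows that the threshold is sharp, and Section 5 discusses the scope of the results. The Appendix completes the proofs.

**Remark.** The description of the likelihood near a change-point by a two-sided random walk or Brownian motion is classical (Hinkley (1970), Ibragimov and Has'minskii (1981)). The form of the expansion and the relevant random walk functionals were identified in ZS. Charging a missed change-point for a window around it is a standard device; see Frick, Munk, and Sieling (2014). We also borrow the Ornstein–Uhlenbeck time change of Darling and Erdős (1956), and fractional moments as used for disordered systems (e.g., Derrida et al. (2009)).

## 2. Notation

All parameters may depend on $T$. Put $L=T/m$, $n_i=\tau_{i+1}-\tau_i$, and $\delta_i=\mu_i-\mu_{i-1}\ne0$. We write $\mu$ for the mean, viewed as a step function on $(0,T]$.

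Let $\mathcal D$ be the set of integer vectors $\mathbf t$ with $0=t_0<t_1<\dots<t_{m+1}=T$. We identify $\mathbf t$ with $\{t_1,\dots,t_m\}$. Its segments have lengths $n_j(\mathbf t)$ and sample means $\hat\mu_j(\mathbf t)$, $0\le j\le m$, and its fitted jumps are $\hat\delta_j(\mathbf t)=\hat\mu_j(\mathbf t)-\hat\mu_{j-1}(\mathbf t)$. The symmetric matrix $\Sigma(\mathbf t)$ has entries $t_j(1-t_l/T)$ for $1\le j\le l\le m$. With $a_0=a_{m+1}=0$,

$$\mathbf a'\Sigma(\mathbf t)^{-1}\mathbf a=\sum_{j=0}^m\frac{(a_j-a_{j+1})^2}{n_j(\mathbf t)},\qquad |\Sigma(\mathbf t)|=\frac1T\prod_{j=0}^m n_j(\mathbf t). \tag{2.1}$$

For the centered data, the log likelihood ratio of jumps $\boldsymbol\theta$ at $\mathbf t$ against no change is

$$\ell(\mathbf t,\boldsymbol\theta)=\boldsymbol\theta'\Sigma(\mathbf t)\hat{\boldsymbol\delta}(\mathbf t)-\boldsymbol\theta'\Sigma(\mathbf t)\boldsymbol\theta/2 .$$

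Let $\ell(\mathbf t)=\max_{\boldsymbol\theta}\ell(\mathbf t,\boldsymbol\theta)$, let $\hat{\boldsymbol\tau}$ maximize $\ell$ over $\mathcal D$, and put $\hat\ell=\ell(\hat{\boldsymbol\tau})$. We write $\hat n_j,\hat\mu_j,\hat\delta_j$ for the fitted quantities at $\hat{\boldsymbol\tau}$, and $\tilde\mu_i,\tilde\delta_i$ for those at $\boldsymbol\tau$.

For a function $F$ on a set of integers, put

$$S(F)=\log\sum_u e^{F(u)},\qquad M(F)=\max_uF(u),\qquad H(F)=S(F)-M(F).$$

The letter $C$ denotes constants that do not depend on $T$. Inequalities are asserted for large $T$. An $O_p$ or $o_p$ term in an inequality involving $\mathbf t$ is uniform in $\mathbf t$.

## 3. Analysis of the Bayes Factor

We use the priors of ZS. The locations are uniform on $\mathcal D$, and a precision $w$ has a fixed positive continuous density $g$ on $[0,\infty)$. The jumps are $N(0,w^{-1}\Sigma(\mathbf t)^{-1})$ under the g-prior and $N(0,w^{-1}I)$ under the independence prior. Let $B_1$ and $B_2$ be the respective Bayes factors for $m$ changes against none. With $\eta=w/(1+w)$, Gaussian integration gives

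$$B_1=\frac1{|\mathcal D|}\sum_{\mathbf t}e^{\ell(\mathbf t)}G_1(\ell(\mathbf t)),\qquad G_1(z)=\int_0^\infty\eta^{m/2}e^{-\eta z}g(w)\,dw, \tag{3.1}$$

$$B_2=\frac1{|\mathcal D|}\sum_{\mathbf t}\int_0^\infty B(\mathbf t,w)g(w)\,dw,\qquad B(\mathbf t,w)=\frac{e^{\ell(\mathbf t)-\Phi(\mathbf t,w)/2}}{|I+\Sigma(\mathbf t)/w|^{1/2}}, \tag{3.2}$$

where $\Phi(\mathbf t,w)=\hat{\boldsymbol\delta}(\mathbf t)'\{w^{-1}I+\Sigma(\mathbf t)^{-1}\}^{-1}\hat{\boldsymbol\delta}(\mathbf t)$.

Our assumptions are as follows. The second is needed only for $B_2$.

**I.** We have $m\to\infty$. There are a constant $c>8$ and numbers $\lambda\to\infty$ with $\lambda\ge c\log L$ such that

$$m_0=\#\{i:\ \delta_i^2\min(n_{i-1},n_i)<\lambda\}=o(m/\lambda).$$

**II.** The $|\delta_i|$ lie in a fixed compact subset of $(0,\infty)$.

Call an index $i\in\{1,\dots,m\}$ *strong* if it is not counted in $m_0$, and put

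$$r=m/\lambda+m_0\lambda=o(m).$$

The leading terms of the criteria are

$$A_1=\hat\ell-\log|\mathcal D|+\log\frac{g(0)\,\Gamma(m/2+1)}{\hat\ell^{\,m/2+1}}, \tag{3.3}$$

$$A_2=\hat\ell-\log|\mathcal D|-\frac12\log|\Sigma(\hat{\boldsymbol\tau})|+\log\frac{g(m/\|\hat{\boldsymbol\delta}\|^2)\,\Gamma(m/2+1)}{(\|\hat{\boldsymbol\delta}\|^2/2)^{m/2+1}}. \tag{3.4}$$

Let $\hat R_t$ be the sum of the first $t$ residuals of the fit at $\hat{\boldsymbol\tau}$. We measure the uncertainty in the $j$th location by

$$\hat H_j=\log\sum_t\exp\{-\hat\delta_j\hat R_t-\hat\delta_j^2|t-\hat\tau_j|/2\}, \tag{3.5}$$

where $t$ runs over the integers in $[\hat\tau_j-\hat n_{j-1}/2,\ \hat\tau_j+\hat n_j/2]$. Given $\hat{\boldsymbol\tau}$, all the $\hat H_j$ can be computed in $O(T)$ operations.

**Proposition 1.** *Under Assumption I for $k=1$, and under Assumptions I and II for $k=2$,*

$$\log B_k=A_k+\sum_{j=1}^m\hat H_j+O_p(r)+o_p(1). \tag{3.6}$$

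In ZS the term for the $j$th location depends only on the fitted jump. To obtain a criterion of that kind, let $Z^0$ be a two-sided standard Brownian motion, and put

$$W^\delta(u)=\delta Z^0(u)-\delta^2|u|/2\quad(u\in\mathbb Z),\qquad h(\delta)=\mathrm E\,H(W^\delta),\qquad v(\delta)=\operatorname{Var}H(W^\delta).$$

Let $\check\delta_j=\max(|\hat\delta_j|,\hat n_j^{-1/2})$. The truncation prevents a tiny fitted jump from earning an unbounded reward, a difficulty noted in ZS.

**Proposition 2.** *Under the assumptions of Proposition 1,*

$$\log B_k=A_k+\sum_{j=1}^m h(\check\delta_j)+\Xi+O_p(r)+o_p(1), \tag{3.7}$$

*where $\mathrm E\,\Xi=0$ and $\mathrm E\,\Xi^2\le Cm$. If $\max_i|\delta_i|$ is bounded, then $\sum_iv(\delta_i)$ is of exact order $m$, and $\Xi/\{\sum_iv(\delta_i)\}^{1/2}$ converges in law to $N(0,1)$.*

**Remarks.** (i) The first assumption of ZS implies Assumption I with $m_0=0$ and $\lambda/(\log T)^2\to\infty$. The error in (3.6) is then $o_p\{1+m/(\log T)^2\}$. Whenever $r\to0$, (3.6) gives the Bayes factor itself up to a factor $1+o_p(1)$.

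(ii) By Stirling's formula,

$$A_1=\hat\ell-\frac m2\log\frac{2\hat\ell}m-\frac m2-\log|\mathcal D|-\log\hat\ell+O(\log m),$$

$$A_2=\hat\ell-\frac12\sum_{j=0}^m\log\hat n_j-\frac m2\log\frac{\|\hat{\boldsymbol\delta}\|^2}m-\frac m2-\log|\mathcal D|+\frac12\log T+O_p(\log m).$$

These agree with ZS except for $-\log\hat\ell$ and $\frac12\log T$, which matter when $m$ grows slowly. In place of $h(\delta)$, ZS use $\kappa_2-\kappa_1-\log\delta^2$, where $\kappa_2-\kappa_1\approx0.77$. This is the limiting form of $h$ as $\delta\to0$. It is negative at $\delta=2$, whereas $h>0$, so in discrete time it cannot in general replace $h$ at accuracy $o_p(m)$.

(iii) Suppose that the jumps are bounded away from zero, that $m,L\to\infty$, and that $\boldsymbol\tau$ is drawn from its prior. Since $\mathrm P(n_i\le z)\le zm/(T-1)$, we have $\mathrm Em_0\le Cm\lambda/L$. The choice $\lambda=L^{1/3}$ gives $r=O_p(mL^{-1/3})$. Typical locations are therefore covered even when some segments have length one.

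We now prove (3.6) for the g-prior. The main estimate, proved in the Appendix under Assumption I, is that for each fixed $C_0\ge0$,

$$\log\sum_{\mathbf t\in\mathcal D}\exp[b\{\ell(\mathbf t)-\hat\ell\}]=\sum_j\hat H_j+O_p(r),\qquad b=1-C_0/\lambda. \tag{3.8}$$

Fix $\gamma=10^{-3}$ and $0<\epsilon\le\gamma/40$ such that

$$\log L\le(1/8-20\epsilon)\lambda. \tag{3.9}$$

The open intervals with endpoints $\tau_i\pm\lambda/(2\delta_i^2)$, for strong $i$, are disjoint. On each of them the squared $L^2$ distance from $\mu$ to any constant is at least $\lambda/4$. Now $\{2\ell(\boldsymbol\tau)\}^{1/2}$ is the norm of the centered mean plus an $m$-dimensional projection of the noise, so it is at least $\{(m-m_0)\lambda/4\}^{1/2}-O_p(\sqrt m)$. Hence, with probability tending to one,

$$\hat\ell\ge(1-\epsilon)m\lambda/8,\qquad\log|\mathcal D|\le m\log(eL)\le(1-2\epsilon)\hat\ell. \tag{3.10}$$

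As $z/m\to\infty$,

$$G_1(z)\sim g(0)\Gamma(m/2+1)z^{-m/2-1}=e^{-o(z)}. \tag{3.11}$$

Indeed, $w>1$ contributes at most $e^{-z/2}$. On $w\le1$ we integrate a bounded continuous function of $\eta$ against a gamma density that concentrates at zero.

Since $G_1$ is decreasing, $|\mathcal D|B_1\ge G_1(\hat\ell)\sum_{\mathbf t}e^{\ell(\mathbf t)}$. With (3.8) for $b=1$, this gives the lower bound in (3.6).

For the upper bound, the terms of the sum in (3.1) with $\ell(\mathbf t)<\epsilon\hat\ell$ total at most $e^{(1-\epsilon)\hat\ell}$, which is negligible relative to $e^{\hat\ell}G_1(\hat\ell)$. For the other terms, (3.10) and (3.11) give

$$\frac{G_1(\ell(\mathbf t))}{G_1(\hat\ell)}\le\{1+o(1)\}\exp\Big[\frac{5\{\hat\ell-\ell(\mathbf t)\}}{\epsilon\lambda}\Big].$$

An application of (3.8) with $C_0=5/\epsilon$ completes the proof. The independence prior is treated in Section A.5.

## 4. Analysis Below the Threshold

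Fix $4<c<8$, let $m,L\to\infty$, and put $n=\lceil c\log L\rceil$. Consider the signal

$$\tau_i=in\quad(i<m),\qquad\tau_m=\lfloor T/2\rfloor,\qquad\mu_i=i\bmod2. \tag{4.1}$$

It satisfies Assumption II. With $\lambda=n$ and $m_0=0$, it satisfies all of Assumption I except $c>8$. Its log likelihood ratio is of order $T$, as required in ZS.

**Proposition 3.** *For the signal (4.1) and $k=1$,*

$$\log B_k-A_k-\sum_j\hat H_j\ge\{1-c/8-o_p(1)\}\,m\log L .$$

*The same holds for $k=2$ if $L$ grows so slowly that $L+|\log\int_L^{2L}g|\le m$. Both statements remain true with $h(\check\delta_j)$ in place of $\hat H_j$.*

Each closely spaced change-point adds about $n/8$ to the log likelihood, but specifying its location costs about $\log L$. The Bayes factor gains by ignoring these points, although maximum likelihood still fits them. We show in Section A.6 that

$$\hat\ell=\ell(\boldsymbol\tau)+o_p(mn),\qquad\sum_j\{\hat H_j+h(\check\delta_j)\}=o_p(mn),\qquad\mathrm P(\|\hat{\boldsymbol\delta}\|^2\ge m/9)\to1. \tag{4.2}$$

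Since $\log|\mathcal D|=m\log L+O(m)$, $\log T=o(mn)$, and $|\Sigma(\hat{\boldsymbol\tau})|\ge1/T$, it follows that

$$A_1\le\ell(\boldsymbol\tau)-\tfrac32m\log L+o_p(mn),\qquad A_2\le\ell(\boldsymbol\tau)-m\log L+o_p(mn). \tag{4.3}$$

To bound the Bayes factors from below, keep only those $\mathbf t$ that contain $\tau_{m-1}$ and $\tau_m$. They form a fraction at least $T^{-2}$ of $\mathcal D$. The fit with these two change-points alone has log likelihood ratio $\ell_0=\ell(\boldsymbol\tau)-mn/8+o_p(mn)$. Because $e^zG_1(z)$ is increasing, (3.11) yields

$$\log B_1\ge\ell_0-\tfrac12m\log L-o_p(mn).$$

For $B_2$, restrict to $L\le w\le2L$. Replacing $\Sigma(\mathbf t)$ by the larger matrix $(t_j\wedge t_l)$, differencing rows and columns, and applying Hadamard's inequality gives

$$|I+\Sigma(\mathbf t)/w|\le\prod_{j<m}\{2+n_j(\mathbf t)/w\}\le3^m.$$

Also $\ell(\mathbf t)-\Phi(\mathbf t,w)/2=\max_{\boldsymbol\theta}\{\ell(\mathbf t,\boldsymbol\theta)-w\|\boldsymbol\theta\|^2/2\}\ge\ell_0-O_p(L)$. Thus $\log B_2\ge\ell_0-o_p(mn)$. Comparison with (4.2) and (4.3) proves the proposition.

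## 5. Discussion

Above the threshold, the contribution of the unknown locations splits into $m$ local terms. Evaluating these terms on the data gives (3.6). Replacing them by their expectations gives (3.7). With bounded jumps and $r=o(\sqrt m)$, the error of the latter criterion is asymptotically normal and of exact order $\sqrt m$.

The constant 8 is a worst-case constant, and particular signals may need less. We do not claim that the rate $r$ is optimal. The expansions concern the model of the true size, so they do not by themselves establish consistency of the maximizer over model sizes. Unknown variance and the multi-sequence criteria of ZS are not treated.

## Appendix

### A.1. Random walk functionals

**Lemma 1.** *Let $\delta\ne0$, $x=\delta^2|u|$, $\nu=1\vee\delta^{-2}$, $K\ge1$, and $32K\le X\le\infty$. Call $F$ admissible if its domain is a set of integers containing $\{u:x\le X\}$, and $-K-2x\le F(u)\le K-x/4$ on its domain. Then $|S(F)-\log\nu|\le CK$ and $|M(F)|\le K$. If $F,F'$ are admissible and $|F-F'|\le\zeta(1+x)^2$ for $x\le X$, then*

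$$|S(F)-S(F')|+|M(F)-M(F')|\le CK^2\zeta+C/X.$$

*Proof.* At least $\nu$ integers have $x\le1$, and $\sum_ue^{-x/8}\le17\nu$. This gives the bound on $S(F)$, and shows that deleting the terms with $x>X$ changes $S(F)$ by at most $Ce^{2K-X/8}\le C/X$.

On $\{x\le X\}$, take the probability weights proportional to $\exp\{aF+(1-a)F'\}$, where $0\le a\le1$. The mean of $e^{x/8}$ is at most $Ce^{2K}$, so the mean of $(1+x)^2$ is at most $CK^2$. Differentiating in $a$ gives the comparison for $S$. The claims for $M$ follow because $F(0),F'(0)\ge-K$, so both maxima occur where $x\le8K$. ∎

The variable $K=1+\sup_{u\in\mathbb R}\{|\delta Z^0(u)|-x/100\}$ has an exponential tail, and its law is free of $\delta$. If $|\delta'/\delta-1|\le0.1$, then $W^{\delta'}$ is admissible with constant $3K$ and $X=\infty$. Lemma 1 shows that every central moment of $H(W^\delta)$ is bounded in $\delta$, and that

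$$0<h(\delta)\le C+\log\nu,\qquad|h(\delta')-h(\delta)|+|v(\delta')-v(\delta)|\le C|\delta'/\delta-1|. \tag{A.1}$$

By scaling, $W^\delta$ may be realized as $Z^0(s)-|s|/2$ sampled on $\delta^2\mathbb Z$. As $\delta\to0$, convergence of Riemann sums and the bounds of Lemma 1 give

$$H(W^\delta)+\log\delta^2\to\log\int e^{Z^0(s)-|s|/2}ds-\max_s\{Z^0(s)-|s|/2\}\quad\text{in }L^2.$$

The limit has mean $\kappa_2-\kappa_1$, by the definition of those constants. It is unbounded above, since the path can stay near zero for a long time. For fixed $\delta$, $H(W^\delta)$ is positive and can be arbitrarily small. None of these variables is constant, so $v$ is bounded away from zero on bounded sets.

### A.2. The local processes

Assumption I is in force through Section A.5.

Write $y_t=Y(t)-Y(t-1)$, where $Y(s)=\int_0^s\mu+Z(s)$ and $Z$ is a standard Brownian motion. For an interval $I$, let $Y(I)$ and $Z(I)$ denote increments, and put $\Lambda_I(f)=\int_If\,dY-\frac12\int_If^2$. For a family $\mathcal P$ of disjoint intervals, put

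$$q(\mathcal P)=\sum_{I\in\mathcal P}\frac{Y(I)^2}{2|I|},\qquad\chi(\mathcal P)=\sum_{I\in\mathcal P}\frac{Z(I)^2}{2|I|}.$$

Both increase under refinement. Identifying a set of cuts with the partition it induces, we have $\ell(\mathbf t)-\ell(\boldsymbol\tau)=q(\mathbf t)-\Lambda_{(0,T]}(\tilde\mu)$. If $\mathcal P$ partitions $I$, and $\psi$ is $\mu$ minus its averages on the pieces, then expanding the squares gives

$$q(\mathcal P)-\Lambda_I(\mu)=\chi(\mathcal P)-\int_I\psi\,dZ-\tfrac12\|\psi\|^2. \tag{A.2}$$

Let $\chi_t$ be the value of $\chi$ for a fixed interval $I$ cut at $t$, with no cut if $t\notin I$. For $0<\beta<1$,

$$\mathrm E\max_{t\in\mathbb Z}e^{\beta\chi_t}\le C_\beta\log(e+|I|). \tag{A.3}$$

To see this, note that $2\chi_t-Z(I)^2/|I|$ is the square of a standardized Brownian bridge, independent of $Z(I)$. In the time $\log\{s/(|I|-s)\}$ the standardized bridge is a stationary Ornstein–Uhlenbeck process. All but two of the integer cuts lie in a time interval of length at most $2\log(e+|I|)$. On a unit time interval, Gaussian concentration bounds the tail of the absolute supremum by $e^{-(z-C)^2/2}$ for $z\ge C$. Summing over unit intervals proves (A.3).

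*Coupling.* The process $R(s)=Y(s)-\int_0^s\tilde\mu$ consists of independent Brownian bridges on the true segments, and is independent of $\tilde\mu$. Put $R_i(u)=R(\tau_i+u)$. Moving $\tau_i$ by $u$, with the levels $\tilde\mu$ held fixed, changes the log likelihood by

$$\tilde W_i(u)=-\tilde\delta_iR_i(u)-\tilde\delta_i^2|u|/2.$$

On segment $l$, let $P^\pm(s)=\{R(\tau_l+s)\pm R(\tau_{l+1}-s)\}/\sqrt2$ for $0\le s\le n_l/2$. Their covariances show that $P^+$ is a Brownian motion and $P^-$ is an independent bridge. Hence

$$P^*(s)=P^-(s)+\int_0^s\frac{P^-(z)}{n_l/2-z}\,dz \tag{A.4}$$

is a Brownian motion independent of $P^+$. For $0\le s\le n_l/4$, set $Z_l(s)=\{P^+(s)+P^*(s)\}/\sqrt2$ and $Z_{l+1}(-s)=\{P^+(s)-P^*(s)\}/\sqrt2$, and continue these paths independently. Then $Z_1,\dots,Z_m$ are independent two-sided Brownian motions, independent of $\tilde\mu$. Put

$$W_i(u)=-\tilde\delta_iZ_i(u)-\tilde\delta_i^2|u|/2\quad(u\in\mathbb Z),\qquad H_i=H(W_i).$$

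*Cells and windows.* Let $c_0=0$, $c_m=T$, and $c_i=(\tau_i+\tau_{i+1})/2$ otherwise. The $i$th *cell* is $\mathcal C_i=(c_{i-1},c_i]$. Put

$$\xi_i=|\Lambda_{\mathcal C_i}(\mu)-\Lambda_{\mathcal C_i}(\tilde\mu)|+3R(c_{i-1})^2/n_{i-1}+3R(c_i)^2/n_i.$$

This is bounded by a fixed number of absolute products of two centered normal variables with bounded variances. Each of its moments is therefore uniformly bounded.

For strong $i$, let $d_i=\lambda/(2\delta_i^2)$, and define a *window* $J_i\subset\mathcal C_i$ and a number $p_i$ by

$$J_i=(\tau_i-3d_i,\tau_i+d_i),\quad p_i=\lambda/16\qquad\text{if }n_{i-1}\ge6d_i,$$

$$J_i=(\tau_i-d_i,\tau_i+d_i),\quad p_i=0\qquad\text{otherwise.}$$

Let $\psi_i$ equal $\mu$ minus its average on $J_i$, and vanish elsewhere. Then

$$\tfrac12\|\psi_i\|^2=\lambda/8+p_i. \tag{A.5}$$

The surplus $p_i$ will pay for a determinant in Section A.5.

For strong $i$, write $x=\delta_i^2|u|$ and $\nu_i=1\vee\delta_i^{-2}$. Let $K_i\ge1$ be the least number satisfying the following conditions.

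- (K1) $|\delta_iR_i(u)|\le K_i+x/100$ on $[-n_{i-1},n_i]$, and $|\delta_iZ_i(u)|\le K_i+x/100$ on $\mathbb R$.
- (K2) $|\delta_i\{R_i(u)-Z_i(u)\}|\le K_i(1+x)^2/\lambda$ for $x\le\lambda/4$.
- (K3) $|\tilde\mu_l-\mu_l|\le K_i|\delta_i|/\sqrt\lambda$ for $l=i-1,i$.
- (K4) $|\delta_i|\sup_{s\in J_i}|Z(s)-Z(\tau_i)|\le K_i\sqrt\lambda$, and $\xi_i\le K_i$.

Each moment of $K_i$ is uniformly bounded. For (K3) and (K4) this follows by scaling. A bridge of length $n$ can be written as $(1-s/n)Z^0(s/(1-s/n))$, which reduces (K1) to the Brownian case. The same bound for $P^-$, inserted in (A.4), gives (K2), because $\delta_i^2n_l\ge\lambda$ for $l=i-1,i$.

Call $i$ *stable* if it is strong and $K_i\le\lambda^{1/4}$. By Markov's inequality, the number $m_1$ of unstable indices is $O_p(r/\lambda)$. For stable $i$ we have $|\tilde\delta_i/\delta_i-1|\le0.01$. We apply Lemma 1 with $\delta=\delta_i$, $K=3K_i$, and $X=\gamma\lambda$. With these values $W_i$ is admissible.

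### A.3. The sum over segmentations

Call $i$ *regular* for $\mathbf t$ if it is stable and $\mathbf t\cap\mathcal C_i$ is a single point $\tau_i+u_i$ with $x_i=\delta_i^2|u_i|\le\gamma\lambda$. Call $i$ *missed* if it is stable and $\mathbf t\cap J_i=\emptyset$. Let $N=N(\mathbf t)$ be the number of irregular indices, and put

$$V(\mathbf t)=\frac1\lambda\sum_{\text{regular}}x_i^2+\epsilon\lambda N+\sum_{\text{missed}}p_i .$$

Let $\mathcal D_0$ consist of the $\mathbf t$ for which every stable index is regular and $t_i=\tau_i$ at the other indices. Put $\mathsf S=\sum_{\text{stable}}S(W_i)$ and $\mathsf M=\sum_{\text{stable}}M(W_i)$.

**Lemma 2.** *For $b=1-C_0/\lambda$, with $C_0\ge0$ fixed,*

$$\log\sum_{\mathcal D}e^{b\{\ell(\mathbf t)-\ell(\boldsymbol\tau)+V(\mathbf t)\}}\le\mathsf S+O_p(r), \tag{A.6}$$

$$\log\sum_{\mathcal D_0}e^{\ell(\mathbf t)-\ell(\boldsymbol\tau)-V(\mathbf t)}\ge\mathsf S-O_p(r), \tag{A.7}$$

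$$\hat\ell-\ell(\boldsymbol\tau)=\mathsf M+O_p(r),\qquad V(\hat{\boldsymbol\tau})=O_p(r). \tag{A.8}$$

*Proof.* For stable $i$ and $x\le\gamma\lambda$, define

$$F_i^-=\tilde W_i-x^2/\lambda,\qquad F_i^+=\tilde W_i+\{6(K_i+2x)^2+x^2\}/\lambda.$$

By (K1), (K2), and the choice of $\gamma$, the functions $F_i^-$ and $bF_i^+$ are admissible and lie within $CK_i^2(1+x)^2/\lambda$ of $W_i$. Their values of $S$ and $M$ therefore differ from those of $W_i$ by at most $CK_i^4/\lambda$. These errors sum to $O_p(m/\lambda)$.

For $\mathbf t\in\mathcal D_0$, using the levels $\tilde\mu_i$ gives

$$\ell(\mathbf t)-\ell(\boldsymbol\tau)-V(\mathbf t)\ge\sum_{\text{stable}}F_i^-(u_i)-\epsilon\lambda m_1.$$

This proves (A.7), and also $\hat\ell-\ell(\boldsymbol\tau)\ge\mathsf M-O_p(r)$. The upper bounds take three steps.

*Step 1: separating the cells.* Refine $\mathbf t$ by the endpoints of all irregular cells. Each piece $I$ outside those cells corresponds to one true segment $l$ and has length at least $n_l/3$. Its contribution to $q$ is

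$$\Lambda_I(\tilde\mu_l)+D_l(I)^2/(2|I|),\qquad D_l(s)=Y(s)-Y(\tau_l)-\tilde\mu_l(s-\tau_l).$$

At a regular endpoint $\tau_i+u_i$ of $I$,

$$|D_l|\le|R_i(u_i)|+|\tilde\delta_iu_i|\le(K_i+2x_i)/|\delta_i|. \tag{A.9}$$

At any other endpoint $D_l=R(c_l)$. Each regular point is an endpoint of two pieces, so it adds at most $6(K_i+2x_i)^2/\lambda$ to the quadratic terms. The terms $\Lambda_I(\tilde\mu_l)-\Lambda_I(\tilde\mu)$ sum to $\sum_{\text{regular}}\tilde W_i(u_i)$.

Let $\mathbf s_i=\mathbf t\cap\mathcal C_i$ and $\alpha=(1/8-10\epsilon)\lambda$. Since $\sum_i(|\mathbf s_i|-1)=0$, we obtain

$$\ell(\mathbf t)-\ell(\boldsymbol\tau)+V(\mathbf t)\le\sum_{\text{regular}}F_i^+(u_i)+\sum_{\text{irregular}}\{E_i(\mathbf s_i)+\xi_i+\epsilon\lambda\}. \tag{A.10}$$

Here, with $q$ computed on $\mathcal C_i$,

$$E_i(\mathbf s)=q(\mathbf s)-\Lambda_{\mathcal C_i}(\mu)-\alpha(|\mathbf s|-1)+p_i1\{i\text{ is missed}\}.$$

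*Step 2: irregular cells.* Let $\beta=1-\epsilon$. With $\chi$ computed on $\mathcal C_i$, define

$$\Omega_i=\sum_{\mathbf z}\sum_{\mathbf s'}\max_{t\in\mathbb Z}\exp\big[\beta\{\chi(\mathbf z\cup\mathbf s'\cup\{t\})-\max(\alpha|\mathbf s'|,10\epsilon\lambda)\}\big].$$

The set $\mathbf s'$ ranges over all sets of integers in $\mathcal C_i$. The set $\mathbf z$ is $\{\tau_i\}$ or, for strong $i$, also $\partial J_i$ or $\{\tau_i\pm\gamma\lambda/\delta_i^2\}$.

Put $a_i=1+|\mathcal C_i|/L$ and $\omega=e^{-9\epsilon\lambda}$, so that $\sum_i a_i=2m$. The cell contains at most $La_i$ integers, and $Le^{-\beta\alpha}\le\omega$ by (3.9). If $|\mathbf s'|=k$, there are at most $k+3$ pieces before the cut at $t$. Independence and (A.3) give $\mathrm E\max_te^{\beta\chi}\le C^{k+1}\lambda a_i$. Hence

$$\mathrm E\,\Omega_i\le C\lambda a_i\Big\{\omega+\sum_{k\ge1}\frac{(Ca_i\omega)^k}{k!}\Big\}\le C\lambda a_i^2\omega\,e^{Ca_i\omega}.$$

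Let $U_i=\beta^{-1}\log(1+e^{2\epsilon\lambda}\Omega_i)$. By Jensen's inequality and $\log(1+z)\le\sqrt z$,

$$\sum_i\mathrm EU_i\le C\sum_ia_i\{\omega+(\lambda e^{2\epsilon\lambda}\omega)^{1/2}\}\le Cm/\lambda. \tag{A.11}$$

Suppose that $i$ is stable and that $\mathbf s$ makes it irregular. We choose $(\mathbf z,\mathbf s',t)$ so that

$$E_i(\mathbf s)\le\chi(\mathbf z\cup\mathbf s'\cup\{t\})-\max(\alpha|\mathbf s'|,10\epsilon\lambda)+\lambda^{3/4}.$$

In each of the following cases we refine $\mathbf s$ by $\mathbf z$ and apply (A.2). The stochastic integral there is at most $\lambda^{3/4}$ in absolute value, by (K4).

- If $\mathbf s$ misses $J_i$, take $\mathbf z=\partial J_i$, $\mathbf s'=\mathbf s$, and any $t$. The bound follows from (A.5) and $\lambda/8-\alpha=10\epsilon\lambda$.
- If $\mathbf s$ contains some $t\in J_i$ and $|\mathbf s|\ge2$, take $\mathbf z=\{\tau_i\}$ and $\mathbf s'=\mathbf s\setminus\{t\}$. Then $\psi=0$.
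- If $\mathbf s=\{t\}\subset J_i$, then $\delta_i^2|t-\tau_i|>\gamma\lambda$. Take $\mathbf z=\{\tau_i\pm\gamma\lambda/\delta_i^2\}$ and $\mathbf s'=\emptyset$. Then $\|\psi\|^2/2=\gamma\lambda/4\ge10\epsilon\lambda$.

Each pair $(\mathbf z,\mathbf s')$ is used by at most $|J_i|+1\le3\lambda\nu_i$ sets $\mathbf s$. Since $b/\beta\ge1$, the sum and maximum over irregular $\mathbf s$ satisfy

$$\sum_{\mathbf s}e^{bE_i(\mathbf s)}\le3\lambda\nu_ie^{\lambda^{3/4}}\Omega_i^{b/\beta},\qquad\max_{\mathbf s}E_i(\mathbf s)\le\lambda^{3/4}+\beta^{-1}\log\Omega_i. \tag{A.12}$$

For unstable $i$, take $\mathbf z=\{\tau_i\}$ and $\mathbf s'=\mathbf s$. The corresponding bounds, over all $\mathbf s$, are $e^{\lambda/8}\Omega_i^{b/\beta}$ and $\lambda/8+\beta^{-1}\log\Omega_i$.

*Step 3: multiplying the bounds.* Multiply (A.10) by $b$, exponentiate, and sum over the $\mathbf s_i$ without the constraint on their total size. The result is a product over cells.

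For stable $i$, Lemma 1 gives $S(bF_i^+)\ge\log\nu_i-C\lambda^{1/4}$. By (A.12), the $i$th factor is at most

$$e^{S(bF_i^+)}(1+e^{2\epsilon\lambda}\Omega_i^{b/\beta})\le e^{S(bF_i^+)+U_i}.$$

For unstable $i$ the factor is at most $e^{\lambda+\xi_i+U_i}$, and

$$\sum_{\text{unstable}}(\lambda+\xi_i)\le2\lambda m_1+\sum_i\xi_i^2/\lambda=O_p(r).$$

With (A.11) this proves (A.6).

If we maximize instead of summing, a stable cell contributes at most $M(F_i^+)+U_i$, because $M(F_i^+)\ge0$. An unstable cell contributes at most $\lambda+\xi_i+U_i$. Thus $\hat\ell-\ell(\boldsymbol\tau)+V(\hat{\boldsymbol\tau})\le\mathsf M+O_p(r)$. Together with the lower bound and $V\ge0$, this proves (A.8). ∎

### A.4. Derivation of (3.8) and Proposition 2

The left side of (3.8) decreases in $b$, and $0\le\mathsf M\le3\sum K_i=O_p(m)$. Lemma 2 therefore shows that it equals $\sum_{\text{stable}}H_i+O_p(r)$. It remains to compare the $H_i$ with the $\hat H_j$.

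Regard the indices $0$ and $m+1$ as regular, with $u=x=K=0$. If $l$ and $l+1$ are regular for $\mathbf t$, their points bound a segment of $\mathbf t$, which we call *matched* to true segment $l$. The ratio of their lengths is within $(x_l+x_{l+1})/\lambda$ of one. At most $2N$ segments of $\mathbf t$, and at most $2N$ of $\boldsymbol\tau$, are unmatched.

Call $i$, and its point $t_j=\tau_i+u_i$, *interior* if $i-1,i,i+1$ are all regular. At most $3N$ indices, and at most $3N$ points, are not interior. For interior $i$, (A.9) and the inequalities $n_l|\delta_l\delta_{l+1}|\ge\lambda$, valid when both ends are strong, give

$$|\hat\mu_{j-1}(\mathbf t)-\tilde\mu_{i-1}|\vee|\hat\mu_j(\mathbf t)-\tilde\mu_i|\le|\delta_i|e_i,\qquad e_i=\frac2\lambda\sum_{|l-i|\le1}(K_l+2x_l)\le13\gamma. \tag{A.13}$$

Now take $\mathbf t=\hat{\boldsymbol\tau}$. The exponent in (3.5) is the change in log likelihood when $\hat\tau_j$ moves to $t$ with the levels held fixed. Its maximum is zero, so

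$$0\le\hat H_j\le\log(\hat n_{j-1}+\hat n_j). \tag{A.14}$$

For interior $i$, subtract from this exponent its value at $t=\tau_i$, and put $u=t-\tau_i$. We obtain $\hat H_j=H(F)$, where

$$F(u)=-\hat\delta_jR_i(u)-\hat\delta_j|u|(\tilde\delta_i/2+\zeta_\pm),\qquad|\zeta_\pm|\le|\delta_i|e_i,$$

and $\zeta_\pm$ depends on $u$ only through its sign. By (K1) and (A.13), $F$ is admissible and $|F-\tilde W_i|\le Ce_i(K_i+x)$. Also $\check\delta_j=|\hat\delta_j|$. Lemma 1, (K2), and (A.1) yield

$$|\hat H_j-H_i|+|h(\check\delta_j)-h(\tilde\delta_i)|\le CK_i^4e_i.$$

These bounds sum to at most $C\lambda^{-1}\sum_{\text{regular}}(K_i^8+x_i^2)$, which is $O_p(r)$ by (A.8).

There are $O_p(r/\lambda)$ non-interior points and indices, again by (A.8). For these we use (A.14), the bound $h(\check\delta_j)\le C+\log\hat n_j$, and, for stable $i$, the bound $0\le H_i\le\log n_i+\lambda$. Since

$$\log n\le\lambda+ne^{-\lambda},\qquad Te^{-\lambda/8}\le m/\lambda, \tag{A.15}$$

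their total contribution is $O_p(r)$. Hence

$$\sum_j\hat H_j=\mathsf S-\mathsf M+O_p(r), \tag{A.16}$$

which proves (3.8).

Put $\Xi=\sum_{i=1}^m\{H_i-h(\tilde\delta_i)\}$. Given $\tilde\mu$, the summands are independent and centered, with variances $v(\tilde\delta_i)$ and bounded fourth moments. The inequality $|z|\le\lambda+z^2/\lambda$ shows that the non-interior summands total $O_p(r)$. Therefore

$$\sum_j\{\hat H_j-h(\check\delta_j)\}=\Xi+O_p(r),$$

and (3.7) follows from (3.6). By (A.1) and (K3), $\sum_iv(\tilde\delta_i)=\sum_iv(\delta_i)+o_p(m)$. For bounded jumps the last sum is of order $m$, by Section A.1. Lyapunov's theorem, applied conditionally on $\tilde\mu$, gives the normal limit.

### A.5. Derivation of (3.6) for the independence prior

Assume II as well. Put

$$s=\sum_{\text{stable}}\tilde\delta_i^2,\qquad\rho=\rho(\mathbf t)=\frac1\lambda\sum_{\text{regular}}(K_i+x_i).$$

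We work on the event $m_1\le m/2$, on which $s/m$ lies in a compact subset of $(0,\infty)$. Uniformly on such sets, Laplace's method gives

$$G_2(s):=\int_0^\infty w^{m/2}e^{-ws/2}g(w)\,dw\sim\frac{g(m/s)\Gamma(m/2+1)}{(s/2)^{m/2+1}}\ge e^{-Cm}. \tag{A.17}$$

For any constant $C$, we have $C\rho\le\lambda^{-1}\sum_{\text{regular}}x_i^2+O_p(m/\lambda)$. Multiples of $\rho$ can thus be absorbed in $V$.

*Step 1: the determinant.* We claim that for all $\mathbf t$,

$$\frac12\log\frac{|\Sigma(\boldsymbol\tau)|}{|\Sigma(\mathbf t)|}\le C\rho+CN\log\lambda+\sum_{\text{missed}}p_i+O_p(r). \tag{A.18}$$

By (2.1), inserting a point that splits a segment into lengths $n',n''$ multiplies the determinant by $n'n''/(n'+n'')\in[1/2,n']$.

Keep one point of $\mathbf t\cap J_i$ for every stable index that is not missed. Deleting the other points multiplies the determinant by at most $2^N$. Next insert $\tau_i$ for each missed or unstable index, from left to right. Each kept point is within $C\lambda$ of its true point, so the insertion of $\tau_i$ multiplies the determinant by at most $C\lambda n_{i-1}$. For strong $i$, the definition of $p_i$ gives

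$$\tfrac12\log n_{i-1}\le p_i+C\log\lambda+n_{i-1}e^{-\lambda/8}. \tag{A.19}$$

For every $i$ the same bound holds with $\lambda$ in place of $p_i$.

For the resulting vector $\mathbf t^*$, we have $\log\{n_l/n_l(\mathbf t^*)\}\le C(x_l+x_{l+1})/\lambda$ on matched segments. On the other segments this logarithm is at most $\log(C\lambda)$. These bounds and (A.15) prove (A.18).

*Step 2: an upper bound for $w\le\lambda^2$.* Let $s(\mathbf t)$ be the sum of $\hat\delta_j(\mathbf t)^2$ over interior points. By (A.13),

$$|s(\mathbf t)-s|\le C(\rho+N),\qquad s(\mathbf t)\ge(m-3N)/C.$$

We have $\Phi=\max_{\mathbf a}\{2\mathbf a'\hat{\boldsymbol\delta}(\mathbf t)-\|\mathbf a\|^2/w-\mathbf a'\Sigma(\mathbf t)^{-1}\mathbf a\}$. Restrict $\mathbf a$ to interior coordinates. Matched segments have length at least $\lambda/C$, so (2.1) gives

$$\Phi(\mathbf t,w)\ge s(\mathbf t)/(w^{-1}+C/\lambda).$$

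Choose a large constant $w_1$. For $w\le w_1$ this yields $\Phi\ge ws-C(m/\lambda+\rho+N)$. For $w_1<w\le\lambda^2$ it yields $\Phi\ge2(m-3N)\log w$, and hence $w^{m/2}e^{-\Phi/2}\le w_1^{-m/2}\lambda^{6N}$. By (A.17), we can take $w_1$ so large that $w_1^{-m/2}=o(G_2(s))$ and that $[0,w_1]$ carries a fraction $1-o(1)$ of $G_2(s)$.

Using $|I+\Sigma/w|\ge w^{-m}|\Sigma|$ and (A.18), we find

$$\int_0^{\lambda^2}B(\mathbf t,w)g(w)\,dw\le\{1+o(1)\}\frac{G_2(s)}{|\Sigma(\boldsymbol\tau)|^{1/2}}e^{\ell(\mathbf t)+V(\mathbf t)+O_p(r)}. \tag{A.20}$$

*Step 3: a matching lower bound.* We claim that for $\mathbf t\in\mathcal D_0\cup\{\hat{\boldsymbol\tau}\}$,

$$\Big|\log\frac{|\Sigma(\mathbf t)|}{|\Sigma(\boldsymbol\tau)|}\Big|+\big|\|\hat{\boldsymbol\delta}(\mathbf t)\|^2-s\big|\le C\rho+C\lambda N+O_p(r). \tag{A.21}$$

For the determinant, compare matched segments directly and apply (A.15) to the rest. For the norm, only the non-interior jumps remain to be bounded.

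Let $\mathbf t'\in\mathcal D_0$ consist of the regular points of $\mathbf t$ and the points $\tau_i$ of the irregular indices. Let $\mu'$ have breaks $\mathbf t'$ and levels $\mu_0,\dots,\mu_m$. Let $\hat\mu$ be the fit at $\mathbf t$, and let $\mathcal R$ be the union of its unmatched segments. The two segmentations agree off $\mathcal R$, and $\ell(\mathbf t)\ge\ell(\mathbf t')$. Thus $\|y-\hat\mu\|_{\mathcal R}\le\|y-\mu'\|_{\mathcal R}$, and the Cauchy–Schwarz inequality gives

$$\|\hat\mu-\mu'\|_{\mathcal R}\le2\{2\chi(\mathcal P)\}^{1/2}+2\|\mu-\mu'\|_{\mathcal R}.$$

Here $\mathcal P$ is the common refinement on $\mathcal R$, which has at most $3N$ pieces. Also $\|\mu-\mu'\|_{\mathcal R}^2\le2N\gamma\lambda$.

Summing over all families of disjoint intervals with integer endpoints, including the empty family, we have

$$\mathrm E\sum_{\mathcal P}e^{\chi(\mathcal P)/2-\lambda|\mathcal P|}\le\sum_k\binom Tk^2 2^{k/2}e^{-\lambda k}\le\exp(CTe^{-\lambda/2}).$$

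The logarithm of the random sum is nonnegative, so it is $O_p(r)$ by Jensen's and Markov's inequalities. Hence $\|\hat\mu-\mu'\|_{\mathcal R}^2\le C\lambda N+O_p(r)$. Off $\mathcal R$ we have $|\hat\mu-\mu'|\le C$, by (A.9) and (K3). The jumps of $\mu'$ are bounded, so the squares of the at most $3N$ non-interior jumps total at most $C\lambda N+O_p(r)$. This proves (A.21).

For $\mathbf t\in\mathcal D_0$ we have $N=m_1$ and $\operatorname{tr}\Sigma(\mathbf t)^{-1}\le C(m/\lambda+m_1)$. Moreover,

$$|I+\Sigma/w|\le w^{-m}|\Sigma|\exp(w\operatorname{tr}\Sigma^{-1}),\qquad\Phi\le w\|\hat{\boldsymbol\delta}(\mathbf t)\|^2.$$

Integrating over $[0,w_1]$ and using (A.21) gives the reverse of (A.20) on $\mathcal D_0$, with $-V$ in place of $V$. By Lemma 2, the part of $B_2$ with $w\le\lambda^2$ has logarithm

$$\ell(\boldsymbol\tau)+\mathsf S-\tfrac12\log|\Sigma(\boldsymbol\tau)|+\log G_2(s)-\log|\mathcal D|+O_p(r)+o_p(1). \tag{A.22}$$

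*Step 4: the range $w>\lambda^2$.* Let $\psi=\sum\psi_i$ and $p=\sum p_i$, with both sums over strong indices. The event

$$\mathcal E=\Big\{\int\psi\,dY\ge(1-\epsilon)\|\psi\|^2\Big\}$$

has probability tending to one. Since $\int\psi=0$, it depends only on the process $Y(z)-zY(T)/T$, whose log likelihood ratio is also $\ell(\mathbf t,\boldsymbol\theta)$.

Under the prior mixture with given $(\mathbf t,w)$, the variable $\int\psi\,dY$ is centered normal with variance

$$\|\psi\|^2+\frac1w\sum_j\Big(\int_{t_j}^T\psi\Big)^2\le\|\psi\|^2+Cm\lambda^2/w=\{1+o(1)\}\|\psi\|^2.$$

A change of measure and (A.5) now give

$$\mathrm E\{B(\mathbf t,w)e^{-\ell(\boldsymbol\tau,\boldsymbol\delta)};\mathcal E\}\le e^{-(1-3\epsilon)\|\psi\|^2/2}\le e^{-m\lambda/8-p+\epsilon m\lambda}.$$

The part of $B_2$ with $w>\lambda^2$ is therefore at most $O_p(1)\exp\{\ell(\boldsymbol\tau)-m\lambda/8-p+\epsilon m\lambda\}$. By (3.9), (A.17), (A.19), and $\mathsf S\ge0$, the expression (A.22) is at least

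$$\ell(\boldsymbol\tau)-m\lambda/8-p+20\epsilon m\lambda-O_p(m\log\lambda).$$

So the range $w>\lambda^2$ is negligible, and $\log B_2$ is given by (A.22).

Finally, (A.8) and (A.16) give $\ell(\boldsymbol\tau)+\mathsf S=\hat\ell+\sum_j\hat H_j+O_p(r)$. At $\mathbf t=\hat{\boldsymbol\tau}$ the right side of (A.21) is $O_p(r)$. By (A.17), we may replace $\Sigma(\boldsymbol\tau)$ and $s$ in (A.22) by $\Sigma(\hat{\boldsymbol\tau})$ and $\|\hat{\boldsymbol\delta}\|^2$. This proves (3.6) for $k=2$.

### A.6. Derivation of (4.2)

We use (A.1)–(A.3) and (A.14), none of which requires Assumption I. Let $I=(0,\tau_{m-1}]$. Given $\mathbf t$, let $k$ be the number of its points outside $I$, and refine it by $\tau_{m-1}$ and $\tau_m$. For this refinement, (A.2) gives

$$\ell(\mathbf t)-\ell(\boldsymbol\tau)\le\chi_I+\chi_{I^c}-\int\psi\,dZ-\tfrac12\|\psi\|^2,$$

where $\psi$ is supported on $I$ and $\|\psi\|^2\le mn$.

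There are at most $(en)^m$ possible sets $\mathbf t\cap I$. Union bounds for chi-squared and normal variables show that $\chi_I$ and $\int\psi\,dZ$ are $o_p(mn)$, uniformly in $\mathbf t$.

On $I^c$, fix $\tau_m$ and the even-numbered ones among the $k$ points. There are at most $\binom T{\lfloor k/2\rfloor}\le L^{k/2}e^m$ choices. Each resulting piece receives at most one further cut. By independence, (A.3), and $\log(e+z)\le e^{z/L}\log(e+L)$, the maximum over all $\mathbf t$ with given $k$ satisfies

$$\mathrm E\max e^{\beta\chi_{I^c}}\le L^{k/2}(C_\beta\log L)^{m+2}.$$

Apply Markov's inequality and sum over $k\le m$. Since $\beta<1$ is arbitrary, $\chi_{I^c}\le\frac k2\log L+o_p(mn)$ uniformly.

At least $k-2$ of the disjoint windows $(\tau_i-n/2,\tau_i+n/2)$, $1\le i\le m-2$, contain no point of $\mathbf t$. Thus $\|\psi\|^2\ge(k-2)n/4$. At $\mathbf t=\hat{\boldsymbol\tau}$ we obtain

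$$0\le\hat\ell-\ell(\boldsymbol\tau)\le-(1/2-2/c)\|\psi\|^2+o_p(mn).$$

Because $c>4$, this proves the first claim in (4.2). It also gives $\|\psi\|^2=o_p(mn)$ and $k=o_p(m)$.

Use $\log\hat n_j\le\log n+\hat n_j/n$ for the fitted segments inside $I$, and $\log\hat n_j\le\log L+\hat n_j/L$ for the other $k+1$. It follows that $\sum_j\log\hat n_j=o_p(mn)$. With (A.1) and (A.14), this proves the second claim.

On $I$, the refined fit has squared distance $\|\psi\|^2+2\chi_I=o_p(mn)$ from $\mu$. It therefore comes within $1/4$ of $\mu$ somewhere in all but $o_p(m)$ of the true segments. It varies by at least $1/2$ across each adjacent pair of such segments. It is constant on its last piece in $I$, and agrees with the fit at $\hat{\boldsymbol\tau}$ before that piece. Hence $\sum_j|\hat\delta_j|\ge m/2-o_p(m)$, and the Cauchy–Schwarz inequality proves the third claim.
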